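# A Short Analysis of StructureFirst for Differentially Private Histogram Publication

Claude

*Autonomous unpublished manuscript*

**Abstract** StructureFirst, due to Xu, Zhang, Xiao, Yang, Yu and Winslett, publishes a $k$-bin histogram of $n$ counts that lie in a public range $[0,F]$. It spends a privacy budget $\epsilon_1$ on the bin boundaries and $\epsilon_2$ on the bin values. Its main guarantee has two parts: $(\epsilon_1+\epsilon_2)$-differential privacy, and a bound on the expected sum of squared error. This paper proves each part in one paragraph, from the definitions. The privacy proof shows in addition that the boundaries cost less than $\epsilon_1/2$. The error bound is proved with its original constants whenever its denominator is positive. This condition is implicit in the original proof, and the bound is false without it.

Our proof also reveals that the published error bound holds however the boundaries are chosen. We therefore add a short telescoping argument, valid for all positive budgets and $2\le k\le n$, which bounds the expected excess over the optimal $k$-bin error by
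$$\frac{2(k-1)(2F+1)}{\epsilon_1}\ln\binom{n-1}{k-1}+\frac{2k}{\epsilon_2^2}.$$
The privacy and telescoping arguments carry over to median-histograms.

**Keywords** Differential privacy · Histogram · Exponential mechanism

## 1 Introduction

A histogram can disclose information about an individual through its bin values and, if it is fitted to the data, through its bin boundaries. The StructureFirst mechanism of Xu et al. [13] protects both. It fills in the dynamic programming table for the optimal histogram, traces back through the table with random choices, and perturbs the means of the resulting bins.

The main theoretical result of [13] is the guarantee for this mechanism, stated there as Theorem 2 (privacy) and Theorem 3 (accuracy). For counts in $[0,F]$, it asserts that the mechanism is $(\epsilon_1+\epsilon_2)$-differentially private, and that its expected sum of squared error (SSE) is at most

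$$OPT+M+\frac{2k}{\epsilon_2^2},\qquad M=\frac{8(k-1)^3(2F+1)^2}{\epsilon_1\left(8(k-1)(2F+1)-\epsilon_1nF^2\right)}. \tag{1}$$

Here $OPT$ is the least SSE of a $k$-bin histogram. The original proof takes four lemmata. They track how a bin mean moves when a record is inserted or deleted, bound a normalizing constant from below, and estimate the error caused by each random boundary.

Two observations make these calculations unnecessary. First, the score of a boundary is a minimum over a set of step functions that does not depend on the data. For privacy it is thus enough to see how a single square changes. Second, when $M$ is positive, it exceeds the SSE of *every* choice of boundaries.

*Example 1* Let $n=100$, $k=10$ and $F=1000$. Then $M$ is positive only for $\epsilon_1$ below about $0.00144$, and in that range $M\ge4.5\times10^8$. Yet replacing every count by $500$ costs at most $2.5\times10^7$, and using the bin means of any structure can only cost less.

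These observations prove the privacy claim with a better constant, and prove (1) whenever its denominator is positive. We also show that this condition cannot be dropped.

The accuracy proof is short because (1) is weak. To capture what (1) was meant to express, namely that the random boundaries are nearly optimal, we prove a second bound with no restriction on the budget. In Example 1 with $\epsilon_1=1$, where (1) does not apply, it limits the expected cost of randomizing the boundaries to $1.1\times10^6$. No proof below relies on a result of [13].

Section 2 fixes notation, and Section 3 contains the analysis of StructureFirst. Sections 4 and 5 briefly treat median-histograms and the companion mechanism NoiseFirst. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Histogram Construction

The input is a count sequence $D=(x_1,\dots,x_n)\in[0,F]^n$, where $F>0$ is public. A *structure* $P$ with $k$ bins is a list of integers $0=r_0<r_1<\dots<r_k=n$. Its $j$th bin is $B_j=\{r_{j-1}+1,\dots,r_j\}$, of size $s_j$. There are $\binom{n-1}{k-1}$ such structures.

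A *histogram* is a structure with one value per bin. We view it as a vector $h$ that is constant on each bin, and write $SSE(h,D)=\sum_i(x_i-h_i)^2$. If $c_j$ is the mean count in $B_j$, then for every real $v$,

$$\sum_{i\in B_j}(x_i-v)^2=\sum_{i\in B_j}(x_i-c_j)^2+s_j(v-c_j)^2. \tag{2}$$

Hence the best values for a structure are its bin means, which lie in $[0,F]$. Table 1 lists the minima that we use.

**Table 1** Notation

| Symbol | Meaning |
|---|---|
| $SSE(D,l,r)$ | least SSE of a single bin on $x_l,\dots,x_r$ |
| $S(P)$ | $\sum_j SSE(D,r_{j-1}+1,r_j)$, the least SSE with structure $P$ |
| $T(r,j)$ | least SSE of a $j$-bin histogram on $x_1,\dots,x_r$ |
| $OPT$ | $T(n,k)$ |
| $E_j(q,r)$ | $T(q,j)+SSE(D,q+1,r)$, for $j\le q<r$ |

Thus $E_j(q,r)$ is the least SSE of a $(j+1)$-bin histogram on $x_1,\dots,x_r$ whose last bin starts at $q+1$. Minimizing over $q$ gives the recurrence of Jagadish et al. [7]:

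$$T(r,j+1)=\min_{j\le q<r}E_j(q,r),\qquad T(r,1)=SSE(D,1,r). \tag{3}$$

### 2.2 Differential Privacy

Two inputs are *neighbors* if they agree except in one count, where they differ by 1. A mechanism $Q$ satisfies $\epsilon$-differential privacy ($\epsilon$-DP) [5] if $\Pr(Q(D)\in A)\le e^\epsilon\Pr(Q(D')\in A)$ for all neighbors $D,D'$ and all events $A$.

The distribution $Lap(1/\epsilon)$ has density $\frac\epsilon2e^{-\epsilon|z|}$. Shifting it by at most 1 changes this density by a factor of at most $e^\epsilon$. A variable $Z$ with this distribution has $\mathbb EZ=0$, $\mathbb E|Z|=1/\epsilon$ and $\mathbb EZ^2=2/\epsilon^2$.

## 3 StructureFirst

Algorithm 1 restates Algorithm 3 of [13]. Its parameters $2\le k\le n$ and $\epsilon_1,\epsilon_2>0$ do not depend on the data.

**Algorithm 1** Mean-StructureFirst $(D,k,\epsilon_1,\epsilon_2,F)$

1. Compute the table $T$. Set $r_k=n$ and $\tau=2(k-1)(2F+1)/\epsilon_1$.
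2. For $j=k-1,\dots,1$, draw $r_j=q$ from $\{j,\dots,r_{j+1}-1\}$ with probability proportional to the *weight* $\exp(-E_j(q,r_{j+1})/\tau)$. Call the resulting structure $P$.
3. Draw independent $Z_1,\dots,Z_k\sim Lap(1/\epsilon_2)$.
4. Return the histogram $\hat H$ with structure $P$ and value $c_j+Z_j/s_j$ on $B_j$.

The range of $q$ is that of line 5 of the original pseudocode. Its line 7 prints the lower limit as $k-1$, which could leave no candidate. We omit the case $k=1$: no boundary is drawn, $M=0$, and only the Laplace steps of the proofs below are needed.

### 3.1 Correctness

**Theorem 1** *On inputs in $[0,F]^n$, Algorithm 1 satisfies $\left(\frac{F}{2F+1}\epsilon_1+\epsilon_2\right)$-DP. In particular, it satisfies $(\epsilon_1+\epsilon_2)$-DP.*

*Proof* Let $D'$ arise from $D$ by raising $x_m$ by 1, and consider the draw of $r_j$ given $r_{j+1}=r$. If $m>r$, this draw is unaffected. Otherwise, write
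$$E_j(q,r)=\min_h\sum_{i\le r}(x_i-h_i)^2,$$
where $h\in[0,F]^r$ ranges over the $(j+1)$-bin histograms whose last bin starts at $q+1$. This set is the same for $D$ and $D'$. Passing to $D'$ adds $2x_m+1-2h_m$ to the sum. This number lies in $[a-2F,a]$, where $a=2x_m+1$ depends on neither $h$ nor $q$, so the minimum also changes by a number in $[a-2F,a]$. Every weight, and hence the total weight, is therefore multiplied by a factor in $[e^{-a/\tau},e^{(2F-a)/\tau}]$. Their quotient changes by a factor of at most $e^{2F/\tau}$ in either direction. Over the $k-1$ draws, the probability of any structure changes by a factor of at most $e^{2F(k-1)/\tau}=e^{F\epsilon_1/(2F+1)}$. Given the structure, the output is a rescaling of the noisy bin sums $s_jc_j+Z_j$. Exactly one of these is shifted, by 1, which contributes a further factor of at most $e^{\epsilon_2}$. □

### 3.2 Accuracy Analysis

**Theorem 2** *Let $D\in[0,F]^n$, and suppose that the denominator in (1) is positive. Then*
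$$\mathbb E\,SSE(\hat H,D)\le\frac{nF^2}4+\frac{2k}{\epsilon_2^2}\le OPT+M+\frac{2k}{\epsilon_2^2}.$$

*Proof* By (2), $SSE(\hat H,D)=S(P)+\sum_jZ_j^2/s_j$, so

$$\mathbb E\,SSE(\hat H,D)\le\mathbb E\,S(P)+\frac{2k}{\epsilon_2^2}. \tag{4}$$

Giving every bin the value $F/2$ shows that $S(P)\le nF^2/4$ for every $P$, which proves the first inequality. For the second, put $u=\frac{\epsilon_1nF^2}{8(k-1)(2F+1)}$. The hypothesis says that $0<u<1$. Since $u(1-u)\le1/4$,
$$M=\frac{(k-1)^2(2F+1)}{\epsilon_1(1-u)}=\frac{(k-1)\,nF^2}{8u(1-u)}\ge\frac{nF^2}{2}.\qquad\square$$

This completes the proof of the main guarantee of [13].

The hypothesis $u<1$ is not printed in Theorem 3 of [13], but it is no loss of strength. The proof there replaces a normalizing constant in a denominator by its lower bound $n(1-u)$, which requires $u<1$. At $u=1$, the term $M$ is undefined. For every $u>1$ we have $M<0$, so (1) falls below $OPT$ once $\epsilon_2$ is large enough, and no $k$-bin histogram can meet it. When $k=n$ and $u>1$, it fails for every $\epsilon_2$, because $OPT=0$ and the expected SSE is exactly $2k/\epsilon_2^2$.

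### 3.3 Arbitrary Budgets

Theorem 2 makes no use of the way the boundaries are drawn. The next theorem does, and it covers $u\ge1$ as well. The idea is to bound the probability of a whole structure, rather than the error of each boundary.

**Theorem 3** *For all $D\in[0,F]^n$ and all $\epsilon_1,\epsilon_2>0$,*
$$\mathbb E\,SSE(\hat H,D)\le OPT+\frac{2(k-1)(2F+1)}{\epsilon_1}\ln\binom{n-1}{k-1}+\frac{2k}{\epsilon_2^2}.$$

*Proof* The total weight in a draw is at least the largest weight, which is $\exp(-T(r_{j+1},j+1)/\tau)$ by (3). Hence
$$\Pr(r_j\mid r_{j+1})\le\exp\left(\frac{T(r_{j+1},j+1)-T(r_j,j)-SSE(D,r_j+1,r_{j+1})}{\tau}\right).$$
Multiply over $j=1,\dots,k-1$. The $T$-terms telescope to $OPT-SSE(D,1,r_1)$, and so $\Pr(P)\le e^{(OPT-S(P))/\tau}$. By Jensen's inequality,
$$\exp\left(\frac{\mathbb E\,S(P)-OPT}{\tau}\right)\le\sum_P\Pr(P)\,e^{(S(P)-OPT)/\tau}\le\binom{n-1}{k-1}.$$
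Take logarithms and apply (4). □

The following example shows that, in the bound $\mathbb E\,S(P)-OPT\le\tau\ln\binom{n-1}{k-1}$ just proved, the logarithm cannot in general be replaced by a constant.

*Example 2* Let $k=2$, $n\ge3$ and $D=(F,0,\dots,0)$, and choose $\epsilon_1$ so that $\tau=F^2/\ln(n-1)$. The boundary $q$ has cost $F^2(1-1/q)$. Thus $q=1$ has cost 0 and weight 1. Each of the other $n-2$ boundaries has cost at least $F^2/2$ and weight at least $1/(n-1)$. Their total weight is at least $1/2$, so one of them is drawn with probability at least $1/3$. Therefore $\mathbb E\,S(P)-OPT\ge F^2/6=\frac16\tau\ln(n-1)$.

## 4 Median-Histograms

Median-StructureFirst [13, Algorithm 6] differs from Algorithm 1 in three ways. All minima in Table 1 refer to the sum of absolute error $SAE(h,D)=\sum_i|x_i-h_i|$. The parameter $\tau$ is $2(k-1)/\epsilon_1$. The value published for $B_j$ is its median plus $Z_j$. For bins of even size, we fix in advance the lower median, the upper median or their average.

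**Theorem 4** *For $2\le k\le n$, all $\epsilon_1,\epsilon_2>0$ and counts of any size, Median-StructureFirst satisfies $(\epsilon_1+\epsilon_2)$-DP, and*
$$\mathbb E\,SAE(\hat H,D)\le OPT_{SAE}+\frac{2(k-1)}{\epsilon_1}\ln\binom{n-1}{k-1}+\frac n{\epsilon_2}.$$

*Proof* Follow the proof of Theorem 1, letting $h$ take arbitrary real values. Raising $x_m$ by 1 changes $|x_m-h_m|$ by a number in $[-1,1]$, so the probability of a structure changes by a factor of at most $e^{2(k-1)/\tau}=e^{\epsilon_1}$. Only one bin is affected, and each of its order statistics moves by at most 1. The noisy medians thus contribute a factor of at most $e^{\epsilon_2}$.

The telescoping argument of Theorem 3 uses only (3) and the additivity of cost over bins, so it applies unchanged. By the triangle inequality, the noise adds at most $\sum_js_j|Z_j|$ to the SAE, and this has expectation $n/\epsilon_2$. □

The privacy claim is Theorem 5 of [13]. The error bound replaces Theorem 6 of [13], which claims an expected excess of at most
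$$\frac{2(k-1)^3}{\epsilon_1(2(k-1)-\epsilon_1nF)}+\frac{2k}{\epsilon_2^2}.$$
That claim fails even with a positive denominator. For $D=(1,\dots,1)$, $F=1$, $k=2$, $\epsilon_1=1/n$ and $\epsilon_2=1/4$, it gives $2n+64$. The expected SAE is exactly $4n$, which is larger when $n>32$.

## 5 NoiseFirst

NoiseFirst adds a vector $Z$ of independent $Lap(1/\epsilon)$ variables to $D$, and then fits an optimal histogram to $D+Z$. The two error identities in Theorem 1 of [13] have a one-line proof when the structure $P$ is fixed in advance. Averaging within bins is an orthogonal projection $\Pi_P$ of rank $k$, and $Z$ has mean zero and covariance $(2/\epsilon^2)I$. Hence
$$\mathbb E\|(I-\Pi_P)(D+Z)\|^2=S(P)+\frac{2(n-k)}{\epsilon^2},\qquad \mathbb E\|\Pi_P(D+Z)-D\|^2=S(P)+\frac{2k}{\epsilon^2}.$$

These identities do not extend to the structure that NoiseFirst selects, which depends on $Z$. For $D=0$ and $1<k<n$, every $S(P)$ is zero and the error of the mechanism is $\max_P\|\Pi_PZ\|^2$. The variables in this maximum all have mean $2k/\epsilon^2$ and are not almost surely equal, so the expected maximum is strictly larger.

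## 6 Related Work

The closest work is that of Xu et al. [13], and we know of no proof of (1) other than theirs. Their Lemma 3 already compares two optima by reusing the boundaries of one for the other. We reuse the bin values too, which removes the calculation with moving means and treats the whole score $E_j$ at once. The estimate $S(P)\le nF^2/4$ is the classical variance inequality of Popoviciu. It is implicit in Equation 10 of [13], where it serves to bound a normalizing constant. Our observation is that it already implies the theorem.

The privacy proof incorporates the standard arguments for the Laplace mechanism of Dwork et al. [5] and the exponential mechanism of McSherry and Talwar [11]. Measuring the *range* of the score changes, rather than their absolute size, is due to Durfee and Rogers [4] and Dong et al. [3]. It is the source of the improved constant in Theorem 1.

For a single draw from $N$ candidates, the bound $\tau\ln N$ on the expected excess is well known; see Bassily et al. [2, Lemma 7.1]. Telescoping one-step losses against a value function is also a familiar device, as in the performance difference lemma of Kakade and Langford [8]. Theorem 3 combines these two ideas.

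Ács et al. [1] and Li et al. [10] design other private partitioning methods based on absolute error, and both split the error into approximation and noise terms, as in (4). Li et al. also prove an additive guarantee for their own algorithm, which perturbs the cost of every interval. Hay et al. [6] and Kellaris et al. [9] compare private histogram methods experimentally, and Nelson and Reuben [12] survey the area.

## 7 Conclusion

For counts in a public range $[0,F]$, the privacy of StructureFirst follows from the change in one square. Its published error bound, under the necessary condition that the denominator be positive, follows from $S(P)\le nF^2/4$ and $u(1-u)\le1/4$. A bound that reflects the quality of the chosen boundaries, for all positive budgets, follows by multiplying the selection probabilities along the dynamic program.
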